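\documentclass[12pt]{article}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{informaltheorem}{Informal Theorem}

\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\mathrm{Trans}}
\newcommand{\pac}{\mathrm{PAC}}
\newcommand{\eps}{\epsilon}

\title{How Simple is the Equivalence of\\ Transductive and PAC Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

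\begin{document}
\maketitle

\begin{abstract}
Dughmi, Kalayci and York proved that transductive learning and PAC learning have essentially the same sample complexity for agnostic binary classification. We give short proofs of both of their theorems, with no loss in generality or in the constants.
\begin{enumerate}
\item For any bounded loss, a transductive learner becomes a PAC learner if we resplit one sample at random until the hold-out error is small. Markov's and Hoeffding's inequalities replace the forward martingale, the backward martingale and the separate validation stage of the earlier reduction.
\item For a class of VC dimension $d$, the agnostic one-inclusion graph algorithm has error at most $5\sqrt{d/n}$, where the original bound was $16\sqrt{d/n}$. Earlier proofs rest on covering-number bounds and Dudley's chaining. Ours starts from Sauer's lemma, uses one elementary inequality twice, and ends with Cauchy--Schwarz.
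\end{enumerate}
\end{abstract}

\section{Introduction}

A PAC learner must do well with high probability on random data. A transductive learner must do well on average when one label of a worst-case sample is hidden. Neither requirement obviously implies the other. Dughmi, Kalayci and York~\citep{DKY} showed that in the agnostic setting the second implies the first for every bounded loss, at the price of a few more examples. They also showed that for binary classification the second can be met at the optimal PAC rate.

This paper reproves these two theorems from Sauer's lemma and Hoeffding's bounds alone. In particular, we prove the $O(\sqrt{d/n})$ bound on Rademacher complexity, the deepest ingredient of the second theorem, which \citep{DKY} quotes from the literature.

\subsection{Background}

Fix a domain $\cX$, a label set $\cY$, a nonempty class $\cH\subseteq\cY^\cX$ and a loss $\ell:\cY\times\cY\to[0,1]$. Write $L_\cD(h)$ for the expected loss of a predictor $h$ under a distribution $\cD$ on $\cX\times\cY$, and $L_S(h)$ for its average loss on a sample $S$. All learning in this paper is agnostic. As in \citep{DKY}, we take minima over $\cH$ to be attained and leave measurability aside. Logarithms are natural.

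In the PAC model~\citep{Valiant}, $m_\pac(\eps,\delta)$ is the least number of i.i.d.\ examples from which some learner, for every $\cD$, outputs a predictor $h$ with $L_\cD(h)\le\min_{g\in\cH}L_\cD(g)+\eps$ with probability at least $1-\delta$. In the transductive model~\citep{HLW,Asilis}, a learner $A$ has \emph{error at most $\eps$ at size $n$} if every sample $S=((x_i,y_i))_{i=1}^n$ satisfies
\[
L^\tr_S(A):=\frac1n\sum_{i=1}^n\Ex\,\ell\bigl(A(S_{-i})(x_i),y_i\bigr)\le\min_{g\in\cH}L_S(g)+\eps .
\]
Here $S_{-i}$ omits the $i$-th example, and the expectation is over the coins of $A$, if it has any. The least $n\ge1$ at which this is achievable is $m_\tr(\eps)$.

The classical way to boost confidence is to train on several independent samples and validate the results~\citep{HLW}, which multiplies the sample size. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\citep{ACSZ} avoid this cost in the realizable setting by training on prefixes of one sample and analyzing a forward and a backward martingale. The agnostic reductions of \citep{DKY} and of Mathiasen, Qian and Zhivotovskiy~\citep{MQZ} follow the same plan.

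For binary labels, a transductive learner is an orientation of the Boolean cube~\citep{Long,Asilis}, and its error is bounded in two steps. The first step compares the best orientation with the Rademacher complexity of $\cH$. In \citep{DKY} this is done through a characterization by subgraph densities and a symmetrization of subsets of the cube. Shorter routes are now known. Empirical risk minimization on a random half of the sample loses only a factor of two~\citep{MQZ}, and Zou~\citep{Zou} obtains the exact value by adapting the minimax forecaster of online learning~\citep{Cover,CS}. The second step bounds the Rademacher complexity by $O(\sqrt{d/n})$. For this, all three papers rely on chaining~\citep{Dudley} together with a covering theorem, such as Haussler's~\citep{Haussler}. A direct union bound over the labelings counted by Sauer's lemma loses a factor $\sqrt{\log(en/d)}$.

We use the following textbook facts.
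\begin{itemize}
\item \emph{Sauer's lemma}~\citep{Sauer}. A binary class of VC dimension $d\ge1$ induces at most $(ek/d)^d$ labelings of any $k\ge d$ points.
\item \emph{Hoeffding's lemma and inequality}~\citep{Hoeffding}. A mean-zero variable $\xi$ confined to an interval of length $2$ satisfies $\Ex e^{a\xi}\le e^{a^2/2}$ for all real $a$. An average of $k$ i.i.d.\ variables in $[0,1]$ deviates from its mean by more than $t>0$ in a given direction with probability at most $e^{-2kt^2}$.
\end{itemize}

\subsection{Our Results}

We are guided by one question.
\begin{quote}\textit{How little machinery does the equivalence of the two models need?}\end{quote}

\begin{informaltheorem}
For bounded losses, repeated random hold-out on a single sample turns a transductive learner into a PAC learner, using $O(\eps^{-2}\log\frac{2}{\eps\delta})$ additional examples.
\end{informaltheorem}

The transductive guarantee holds for every sample. A failed attempt therefore calls for a new split, and never for new data.

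\begin{informaltheorem}
For binary classification, the optimal transductive error $O(\sqrt{d/n})$ follows directly from Sauer's lemma, without nets, packings or entropy integrals.
\end{informaltheorem}

For the first of the two steps above we use Cover's telescoping forecaster~\citep{Cover}. We claim no novelty there, since Zou~\citep{Zou} has already used a symmetrized form of it for the same purpose. Our contribution is the second step. We reveal the hypothesis that best fits random labels one coordinate at a time, and stop at a random time.

This argument combines several known ideas. Controlling conditional variances by revealing coordinates goes back to \citep{HKS,Haussler}. Claim~\ref{claim:cells} is a standard fact, a form of the level-one inequality~\citep{ODonnell} and of the information bound of \citep{RussoZou}. Conditional means serve as successive approximations in \citep{ZTL,Zou}. Random truncation of a telescoping sum is a device from Monte Carlo simulation~\citep{McLeish,RheeGlynn}, and here it does the job of the sum over scales in chaining. We are not aware of an earlier appearance of this proof, or of the reduction.

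Section~\ref{sec:reduction} proves the first informal theorem. Section~\ref{sec:binary} proves the second and deduces the equivalence.

\section{Reduction by Repeated Hold-Out}
\label{sec:reduction}

This section passes from transductive to PAC learning. The given learner need not be symmetric, and its error need not be monotone in the sample size.

\begin{theorem}
\label{thm:reduction}
For every class $\cH$, every loss with values in $[0,1]$, and all $\eps,\delta\in(0,1)$,
\[
m_\pac(\eps,\delta)\le m_\tr(\eps/4)+\frac{8}{\eps^2}\log\frac{6}{\eps\delta}.
\]
\end{theorem}

The bound in \citep[Section~2]{DKY} has $2/(\eps(n)\delta)$ inside the logarithm, where $\eps(n)\le\eps/4$ is the transductive error. It therefore follows from Theorem~\ref{thm:reduction}.\footnote{If $\eps(n)$ is instead read as $\eps$, the proof below gives that bound too for $\eps\le1/2$. Put $x=\eps\delta/2\le 1/4$ and $k=\ceil{8\eps^{-2}\log(1/x)}$, and use the margin $3\eps/8$ both in $\tau$ and in the definition of a misleading round. The failure probability is then at most $(8/\eps)x^{9/4}+x\le(4^{-1/4}+1/4)\delta<\delta$.}

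Let $A$ have error at most $\eps/4$ at size $n=m_\tr(\eps/4)$, and let $k=\ceil{\frac{8}{\eps^2}\log\frac{6}{\eps\delta}}$. The PAC learner is Algorithm~\ref{alg:reduction}, and its analysis rests on one lemma.

\begin{algorithm}[ht]
\caption{Repeated hold-out}\label{alg:reduction}
\KwData{A sample $S$ of $n-1+k$ examples.}
Set $\tau=\min_{g\in\cH}L_S(g)+\eps/2$\;
\Repeat{$V\le\tau$}{
Shuffle $S$ uniformly at random\;
Run $A$, with fresh coins, on the first $n-1$ examples to get a predictor $h$\;
Let $V$ be the average loss of $h$ on the last $k$ examples\;
}
\textbf{Output:} the last predictor $h$.
\end{algorithm}

\begin{lemma}
\label{lem:accept}
For every fixed $S$, a round has $V\le\tau$ with probability at least $\eps/4$.
\end{lemma}

We first deduce the theorem. Let $S\sim\cD^{n-1+k}$, and call a round \emph{misleading} if $L_\cD(h)>V+\eps/4$. A shuffled i.i.d.\ sample is still i.i.d., so in the first round the last $k$ examples are independent of $h$. By Hoeffding's inequality, that round is misleading with probability at most $e^{-k\eps^2/8}\le\eps\delta/6$.

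Given $S$, the last round is distributed as the first round conditioned on $V\le\tau$. By Lemma~\ref{lem:accept}, this conditioning multiplies probabilities by at most $4/\eps$. Averaging over $S$, the last round is misleading with probability at most $4\delta/6$.

Let $h^*$ minimize $L_\cD$ over $\cH$. By Hoeffding's inequality again, $L_S(h^*)\le L_\cD(h^*)+\eps/4$ except with probability $\delta/6$. So with probability at least $1-\delta$ the output satisfies
\[
L_\cD(h)\le V+\frac\eps4\le L_S(h^*)+\frac{3\eps}4\le L_\cD(h^*)+\eps,
\]
which proves Theorem~\ref{thm:reduction}.\qed

\subsection{Proof of Lemma~\ref{lem:accept}}

Let $S'$ consist of the first $n$ examples after the shuffle, and let $i\in[n]$ be uniform and independent. The training sequence, paired with any one of the $k$ held-out examples, has the same distribution as $S'_{-i}$ paired with the $i$-th example of $S'$. Hence, for every $g\in\cH$,
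\[
\Ex V=\Ex L^\tr_{S'}(A)\le\Ex L_{S'}(g)+\frac\eps4=L_S(g)+\frac\eps4 .
\]
Thus $\Ex V\le\tau-\eps/4$. If $\tau\ge1$, then $V\le\tau$ always. Otherwise Markov's inequality gives $\Pr[V>\tau]\le1-\eps/(4\tau)\le1-\eps/4$.\qed

\medskip
Two variants may be useful, though neither is needed later. First, one can avoid computing $\tau$ by running $N$ rounds and keeping the smallest $V$. A union bound gives failure probability at most $e^{-\eps N/4}+(N+1)e^{-k\eps^2/8}$.

Second, if $A$ is deterministic, the reduction can be too. Let $O$ be the set of distinct rearrangements of $S$. By Lemma~\ref{lem:accept}, we can fix a map $\varphi_O$ from $O$ to its members with $V\le\tau$ whose fibers have size at most $\ceil{4/\eps}\le5/\eps$. Train on the first $n-1$ examples of $\varphi_O(S)$. Given $O$, the sample $S$ is uniform on $O$, so $\varphi_O(S)$ is misleading with probability at most $5\delta/6$, and the same bound follows.

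\section{Optimal Transductive Error for Binary Classification}
\label{sec:binary}

From now on $\cY=\{-1,+1\}$, the loss is the 0-1 loss, and $d=\VC(\cH)$ is finite. We assume $d\ge1$, since a class with $d=0$ has one member and is learned with error zero. The next theorem appears in \citep[Section~3]{DKY} with the constant $16$.

\begin{theorem}
\label{thm:binary}
At every size $n$, the agnostic one-inclusion graph algorithm has error at most $4\sqrt{d/n}$ with randomized orientations, and at most $5\sqrt{d/n}$ with deterministic ones. In particular, $m_\tr(\eps)\le\ceil{25d/\eps^2}$.
\end{theorem}

The equivalence follows as in \citep{DKY}, by comparison with the classical lower bound~\citep[Theorem~6.8]{SSBD}: there is an absolute constant $c>0$ such that $m_\pac(\eps,\delta)\ge cd/\eps^2$ whenever $\eps,\delta\le c$. Together with Theorems~\ref{thm:reduction} and~\ref{thm:binary}, this gives an absolute constant $C$ such that, for all $\eps,\delta\in(0,1)$,
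\[
m_\tr(\eps)\le m_\pac(\eps/C,\delta/C)
\qquad\text{and}\qquad
m_\pac(\eps,\delta)\le m_\tr(\eps/4)+\frac8{\eps^2}\log\frac6{\eps\delta}.
\]

\subsection{Preliminaries on Orientations}

Fix $T=(x_1,\dots,x_n)$, and let $\cH_{|T}\subseteq\{-1,+1\}^n$ be the set of labelings of $T$ induced by $\cH$. The agnostic one-inclusion graph is the cube $\{-1,+1\}^n$, in which $y$ is joined to each labeling $y^i$ obtained by flipping its $i$-th coordinate. The \emph{credit} $\rho(y)$ is the Hamming distance from $y$ to $\cH_{|T}$.

Hiding one label leaves two possible labelings, which form an edge, and an orientation predicts according to the head of that edge. The number of mistakes on $y$ is then the out-degree of $y$, while the best hypothesis makes $\rho(y)$ mistakes. So the transductive error on $T$ is
\[
\frac1n\max_y\bigl(\operatorname{outdeg}(y)-\rho(y)\bigr).
\]
The agnostic one-inclusion graph algorithm~\citep{Asilis} uses an orientation that minimizes this quantity. A randomized orientation gives complementary probabilities to the two directions of each edge, and its out-degrees are taken in expectation.\footnote{An orientation uses the position of the test point in $T$. A learner that is not told this position can put the $n$ points in uniformly random order and use the orientation for that order. Its error is an average of errors on rearrangements of the sample, so it obeys the same bound, even if points repeat.}

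\subsection{Proof of Theorem~\ref{thm:binary}}

Let $\sigma$ be uniform on $\{-1,+1\}^n$, and put
\[
R=\Ex\max_{h\in\cH_{|T}}\ip{\sigma}{h},
\]
so that $R/n$ is the empirical Rademacher complexity. We need two lemmas.

\begin{lemma}
\label{lem:orient}
Some randomized orientation has $\operatorname{outdeg}(y)=\rho(y)+R/2$ for all $y$. Some deterministic orientation has $\operatorname{outdeg}(y)\le\rho(y)+\ceil{R/2}$ for all $y$.
\end{lemma}

\begin{lemma}
\label{lem:width}
$R\le8\sqrt{nd}$.
\end{lemma}

The algorithm does at least as well as the orientations of Lemma~\ref{lem:orient}. By Lemma~\ref{lem:width}, we have $R/2\le4\sqrt{nd}$ and $\ceil{R/2}\le5\sqrt{nd}$ for every $T$. Dividing by $n$ proves Theorem~\ref{thm:binary}.\qed

\subsection{Proof of Lemma~\ref{lem:orient}: Cover's Telescoping Sum}

Let $\rho_i(y)=\Ex\rho(y_1,\dots,y_i,\sigma_{i+1},\dots,\sigma_n)$. Direct the edge $\{y,y^i\}$ away from $y$ with probability
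\[
p_i(y)=\frac{1+\rho_i(y)-\rho_i(y^i)}2=\frac12+\rho_i(y)-\rho_{i-1}(y).
\]
The first expression shows that $p_i(y)+p_i(y^i)=1$. It also shows that $p_i(y)\in[0,1]$, since a flip changes $\rho$ by at most one. The second expression telescopes:
\[
\operatorname{outdeg}(y)=\sum_{i=1}^np_i(y)=\frac n2+\rho(y)-\Ex\rho(\sigma)=\rho(y)+\frac R2 .
\]
The last equality holds because the Hamming distance from $\sigma$ to $h$ is $(n-\ip\sigma h)/2$.

The rounding is standard. Call an edge undecided if its probabilities lie strictly between $0$ and $1$. While the undecided edges contain a cycle, raise the forward probabilities around that cycle equally until some edge is decided. This preserves all out-degrees. Once the undecided edges form a forest, direct each tree toward a root. A vertex of the forest gains at most one outgoing edge and gives up a positive fractional amount, so every out-degree grows by less than one. Being an integer, it is now at most $\rho(y)+\ceil{R/2}$.\qed

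\subsection{Proof of Lemma~\ref{lem:width}: Random Truncation}

Write $\norm\cdot$ for the Euclidean norm. Call a random vector $\xi$ \emph{subgaussian} if $\Ex e^{\ip a\xi}\le e^{\norm a^2/2}$ for every fixed vector $a$.

\begin{claim}
\label{claim:cells}
If $\xi$ is subgaussian and $Z$ takes at most $N$ values, then $\Ex\norm{\Ex[\xi\mid Z]}^2\le2\log N$.
\end{claim}

\begin{proof}
Let $a_z=\Ex[\xi\mid Z=z]$. Jensen's inequality on the event $Z=z$ gives
\[
\Pr[Z=z]\,e^{\norm{a_z}^2}\le\Ex e^{\ip{a_z}\xi}\le e^{\norm{a_z}^2/2}.
\]
Hence $\Ex e^{\norm{a_Z}^2/2}\le N$, and Jensen's inequality finishes the proof.
\end{proof}

Let $f=f(\sigma)\in\cH_{|T}$ maximize $\ip\sigma f$, so that $R=\Ex\ip\sigma f$. We reveal $f$ one coordinate at a time, and set
\[
\mu_k=\Ex[f\mid f_1,\dots,f_k],\qquad
s_k=\Ex[\sigma\mid f_1,\dots,f_k],\qquad
\xi_k=f_k-(\mu_{k-1})_k .
\]
Thus $\mu_0=\Ex f$ and $\mu_n=f$. We number the coordinates greedily: once the first $k-1$ are chosen, the $k$-th is a remaining coordinate that makes $\Ex\xi_k^2$ largest. This order is not random. Since the coordinates already revealed contribute nothing to $f-\mu_{k-1}$, it guarantees
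\begin{equation}
\label{eq:greedy}
\Ex\norm{f-\mu_{k-1}}^2\le n\Ex\xi_k^2 .
\end{equation}

Let $N_k$ be the number of values taken by $Z=(f_1,\dots,f_k)$. The vector $\sigma$ is subgaussian by Hoeffding's lemma. So is $(\xi_1,\dots,\xi_k)$, by the same lemma applied to $\xi_j$ given $f_1,\dots,f_{j-1}$, for $j=k,\dots,1$ in turn. The latter vector is a function of $Z$. Applying Claim~\ref{claim:cells} to each of the two vectors gives
\begin{equation}
\label{eq:twice}
\Ex\norm{s_k}^2\le2\log N_k
\qquad\text{and}\qquad
\sum_{j\le k}\Ex\xi_j^2\le2\log N_k .
\end{equation}

Now take $K\in[n]$, independent of $\sigma$, with $\Pr[K\ge k]=1/\sqrt k$ for $k\in[n]$. Define
\[
X=\sum_{k\le K}\sqrt k\,(\mu_k-\mu_{k-1})
\qquad\text{and}\qquad
B=\Ex[2\log N_K].
\]
The increments $\mu_k-\mu_{k-1}$ are orthogonal, and $\sqrt k\le\sum_{j\le k}1/\sqrt j$. With \eqref{eq:greedy} and \eqref{eq:twice}, this gives
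\[
\Ex\norm X^2
=\sum_{k=1}^n\sqrt k\,\Ex\norm{\mu_k-\mu_{k-1}}^2
\le\sum_{j=1}^n\frac{\Ex\norm{f-\mu_{j-1}}^2}{\sqrt j}
\le n\Ex\sum_{j\le K}\xi_j^2
\le nB .
\]
The average of $X$ over $K$ is $f-\mu_0$, and $\Ex\ip\sigma{\mu_0}=0$. Also, given $K=k$, the vector $X$ is a function of $f_1,\dots,f_k$. So Cauchy--Schwarz and \eqref{eq:twice} yield
\[
R=\Ex\ip\sigma X=\Ex\ip{s_K}X\le\sqrt{\Ex\norm{s_K}^2\cdot\Ex\norm X^2}\le\sqrt n\,B .
\]

It remains to bound $B$. We have $N_k\le2^k$ for $k\le d$, and $N_k\le(ek/d)^d$ for $k\ge d$ by Sauer's lemma. In both cases $\log N_k\le\int_0^k\min\{1,d/t\}\,\mathrm dt$. Since $\Pr[K\ge t]\le1/\sqrt t$ for all real $t>0$,
\[
B\le2\int_0^\infty\frac{\min\{1,d/t\}}{\sqrt t}\,\mathrm dt=8\sqrt d .
\]
This proves Lemma~\ref{lem:width}.\qed

\section{Conclusion}

Both halves of the equivalence have elementary proofs. A worst-case guarantee lets the learner retry on the same data, and this gives high confidence. A random stopping time lets Sauer's lemma be applied mainly at sizes near $d$ rather than at size $n$, and this gives the optimal rate. The reduction holds for every bounded loss, but Lemma~\ref{lem:orient} uses the fact that there are only two labels. We therefore do not address the conjecture of \citep{DKY} on larger label sets; see \citep{Dewasurendra} for recent work on the multiclass case.

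\end{document}
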